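# Rates of convergence for nonparametric maximum likelihood estimation of the structural mean on a fixed grid

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that $n$ randomly warped copies of a curve, the structural mean, are observed at $m$ fixed times with Gaussian errors, the error variance and the warping distribution being known. Gervini & Gasser (2005) proved that the maximum likelihood estimator over a compact identifiable class is consistent, and stated that it is $\sqrt n$-asymptotically normal. We show that the second statement fails in infinite dimensions and find rates that hold in its place. Under two additional nondegeneracy conditions, the estimator converges in a weighted $L^2$ norm at the rate $(\log\log n/\log n)^s$ if the true curve has Hölder smoothness $s>1$, without knowledge of $s$. The same estimator attains $n^{-1/4}$, up to a logarithmic factor, if the noise-free data satisfy nondegenerate polynomial equations. For broken-line warps with uniform or truncated normal effects and small Hölder classes, the first rate is minimax, and the exponent $1/4$ is exact at generic polynomials of degree at least three when the grid has enough points. We also obtain supremum-norm rates over Hölder classes, adaptive confidence sets and, for convex classes and sufficiently smooth curves, a $\sqrt n$ functional central limit theorem for a nonlinear transform of the estimator.

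*Some key words:* Adaptation; Curve registration; Deconvolution; Functional data; Minimax rate; Time warping.

## 1 Introduction

Curves recorded on different individuals often share a pattern of peaks and troughs but differ in its timing. Averaging at fixed times blurs the pattern. The object of interest is then the mean after timing differences have been removed, called the structural mean (Kneip & Gasser, 1992). Longitudinal studies typically have many individuals and few visits, so it is natural to let the number $n$ of curves grow while the number $m$ of observations per curve stays fixed.

For this setting, Rønn (2001) proposed integrating random shifts out of the likelihood and maximising over the curve. Gervini & Gasser (2005) extended the method to general parametric warps; see also Rønn & Skovgaard (2009). Theorem 1 of Gervini & Gasser assumes a compact identifiable parameter space and has two parts: strong consistency, and weak convergence of $\sqrt n(\hat\mu-\mu_0)$ to a Gaussian process. The proof of the second part uses a score equation that a constrained maximiser need not satisfy, and it inverts an information operator that is compact. We show that the conclusion itself fails in infinite dimensions. We know of no other rate for this estimator.

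Rates are available in related problems. Bigot & Gadat (2010) obtain polynomial minimax rates for shifted curves observed continuously, and Bigot & Gendre (2013) let the grid become dense. Rigollet & Weed (2019) find the rate $\log\log n/\log n$ in uncoupled isotonic regression, which resembles the case of one design point and a monotone curve. On a fixed grid the data follow a Gaussian location mixture, whose density can be estimated at nearly the parametric rate (Ghosal & van der Vaart, 2001; Saha & Guntuboyina, 2020). The support of the mixing distribution can be estimated at a logarithmic rate if it is a manifold (Genovese et al., 2012), and much faster if it is known to be algebraic (González-Sanz et al., 2025). The exponent $1/4$ is familiar from overfitted finite mixtures (Chen, 1995), and Zhang & Volgushev (2026) show that maximum likelihood for mixtures adapts to finite support. None of these results bounds the error in the structural mean on a fixed grid with $m>1$.

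The main step of this article is a stability inequality that does so. It bounds the distance between two curves by the extent to which one violates the equations satisfied by the noise-free observations of the other, plus finitely many moment differences. The curves need not be monotone, and the competing curve need not be smooth. The inequality turns the consistency theorem into adaptive rates, for which we give matching lower bounds in a specific warping model.

The estimator is defined in §2 and the conditions on the warps are given in §3. The results are stated in §4 and their limitations are discussed in §5. Proofs are in the Appendix.

## 2 The maximum likelihood estimator

We work with the model of Theorem 1 of Gervini & Gasser (2005),
$$x_{ij}=\mu\{g(t_j,\theta_i)\}+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$
Here $t_1<\dots<t_m$ lie in $T=[a,b]$ and $g(\cdot,\theta)$ is a known increasing map of $T$ into itself. The effects $\theta_i\in\mathbb R^p$ have known density $f$, the errors are $N(0,\sigma^2)$, and all these variables are independent. The variance is known, and we rescale so that $\sigma=1$.

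Put $S_j=S_j(\theta)=g(t_j,\theta)$ and $y_\mu=y_\mu(\theta)=\mu(S)$, where functions act on $S=(S_1,\dots,S_m)$ componentwise. With $\varphi$ the standard normal density on $\mathbb R^m$, an observed vector has density
$$q_\mu(x)=E\,\varphi(x-y_\mu).$$
Let $\ell(\mu)=\log q_\mu$ and $L_n(\mu)=E_n\ell(\mu)$, where $E_n$ is the empirical mean. The estimator $\hat\mu$ is any measurable maximiser of $L_n$ over a compact set $\mathcal M\subset\mathcal C(T)$. The true curve is $\mu_0\in\mathcal M$, and we write $y_0$, $q_0$ and $E_0$ accordingly.

Let $w$ be the sum of the distributions of $S_1,\dots,S_m$, and let $T_0$ be its support. The likelihood depends only on the restriction of $\mu$ to $T_0$. We therefore call the model *identifiable at $\mu_0$* if $\mu\in\mathcal M$ and $q_\mu=q_0$ imply $\mu=\mu_0$ on $T_0$. We use the norms
$$\|h\|_w^2=\int h^2\,dw=E|h(S)|^2,\qquad \|h\|_J=\sup_{t\in J}|h(t)|,\qquad\|h\|=\|h\|_T .$$
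The Hölder space $\mathcal C^s$, with norm $\|\cdot\|_{(s)}$, consists of the functions whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$. Throughout, $s>1$.

With $\mathsf D$ denoting differentiation in $\mu$, the score is $\dot\ell u=\mathsf D\ell(\mu_0)u$ and the information is $\mathcal I(u,v)=E_0(\dot\ell u\,\dot\ell v)$. Define
$$\mathcal U=\{u:\mu_0\pm u\in\mathcal M\},\qquad \Gamma(\mu)u=\int(\dot\ell u)\,q_\mu\,dx .$$
Then $\Gamma(\mu_0)=0$ and $\mathsf D\Gamma(\mu_0)=\mathcal I$.

Finally, put $\delta_n=\log\log n/\log n$ and $\lambda_n=(\log n)^{m+1}$, and consider the likelihood region
$$\mathcal R_n=\{\mu\in\mathcal M:\ nL_n(\mu)\ge nL_n(\hat\mu)-C_0\lambda_n\}.$$
The constant $C_0$ comes from Lemma 2 and depends only on $m$ and a uniform bound for $\mathcal M$. That lemma shows that, for large $n$, the region $\mathcal R_n$ contains the true curve with probability at least $1-n^{-2}$, uniformly over $\mathcal M$.

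## 3 Warping model

The upper bounds require that the design points can be divided into blocks, no one of which is needed to determine $\theta$ locally.

*Condition 1.* The density $f$ is supported on a compact box $\Theta$ and is bounded away from zero and infinity there. The $S_j$ are infinitely differentiable near $\Theta$, and $a<S_1<\dots<S_m<b$ on $\Theta$. There is a partition of $\{1,\dots,m\}$ into blocks such that, for $j$ and $l$ in different blocks, $(S_j,S_l)$ has a square-integrable density with respect to $w\otimes w$.

*Condition 2.* The curve $\mu_0$ is continuously differentiable and $y_0$ is injective on $\Theta$. For every $\theta\in\Theta$, the Jacobian $y_0'(\theta)$ has rank $p$ after the rows of any one block are deleted.

Square integrability makes conditional expectation operators compact, as in Breiman & Friedman (1985). Within a block, the $S_j$ may even be functions of one another.

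A *defining map* for $\mu_0$ is a continuously differentiable vector-valued map $R$ on $\mathbb R^m$ such that
$$R\{y_0(\theta)\}=0,\qquad \ker R'\{y_0(\theta)\}=\operatorname{range}y_0'(\theta)\qquad(\theta\in\Theta).$$
We call $\mu_0$ *algebraic* if it has a polynomial defining map.

A time $t$ is *regular* if $t=S_j(\theta)$ for some $j$ and some interior point $\theta$ of $\Theta$ at which $\nabla S_j$ and $\nabla S_l$ are linearly independent for each $l$ outside the block of $j$.

Our main example is the *broken-line model*, a spline warp with fixed knots. Take $p\ge2$ and knots $a<\kappa_1<\dots<\kappa_p<b$, which cut $T$ into $p+1$ segments. Let $g(\cdot,\theta)$ be linear on each segment, fix $a$ and $b$, and send $\kappa_i$ to the $i$th coordinate of $\theta$. The box $\Theta$ is a product of disjoint, increasingly ordered closed intervals in $(a,b)$, and $f$ is bounded away from zero and infinity on it. The design points are interior to the segments, and those in one segment form a block.

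**Proposition 1** *In the broken-line model the following hold.*

(i) *Condition 1 is satisfied, and all but finitely many points of $T_0$ are regular.*

(ii) *If $\mu_0$ is continuously differentiable and constant on no interval, then Condition 2 holds for every sufficiently fine grid.*

(iii) *Let $\mu_0$ be a polynomial of degree $d\ge3$ whose derivative does not vanish at the mean of the complex zeros of $\mu_0$. If each segment contains at least $d+1$ design points, then Condition 2 holds and $\mu_0$ is algebraic.*

For example, part (iii) covers every cubic with a peak and a trough, with $p=2$ and $m=12$.

## 4 Asymptotics and inference

In Theorems 1 and 2, $J$ is any nondegenerate compact interval of regular points.

**Theorem 1** *Suppose that $\mathcal M$ is compact, model (1) is identifiable at $\mu_0$, and Conditions 1 and 2 hold. The bounds in (i) and (ii) hold with a nonrandom constant $C$, almost surely for all large $n$, simultaneously for all $\mu\in\mathcal R_n$ and in particular for $\mu=\hat\mu$.*

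(i) *(Adaptation to smoothness). If $\mu_0\in\mathcal C^s$, then*
$$\|\mu-\mu_0\|_w\le C\delta_n^s .$$
*If in addition $\mathcal M$ is bounded in $\mathcal C^s$, then $\|\mu-\mu_0\|_J\le C\delta_n^s$.*

(ii) *(Polynomial rate). If $\mu_0$ is algebraic, then*
$$\|\mu-\mu_0\|_w\le C(\lambda_n/n)^{1/4}.$$
*If in addition $\mathcal M$ is bounded in $\mathcal C^s$, then $\|\mu-\mu_0\|_J\le C(\lambda_n/n)^{s/(4s+2)}$.*

(iii) *(Asymptotic normality). Let $\mathcal M$ be convex, and let $\mu_0$ be algebraic or belong to $\mathcal C^s$ with $s>(m+1)/2$. Then $\sqrt n\,\Gamma(\hat\mu)$ converges in distribution in $\mathcal C(\mathcal U)$ to a zero-mean Gaussian process with covariance $\mathcal I$.*

The bounds in $\|\cdot\|_w$ require no differentiability of the other members of $\mathcal M$. The estimator thus benefits from the regularity of the true curve without a bandwidth or penalty. So does the diameter of $\mathcal R_n$, although its coverage is uniform over $\mathcal M$.

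In finite dimensions, $\Gamma$ can be inverted locally and part (iii) gives the usual limit with covariance $\mathcal I^{-1}$. Theorem 3 below shows that this inversion is impossible in infinite dimensions.

To assess the rate in part (i), fix a curve $\mu_*$ with $\|\mu_*\|_{(s)}<L$ and let
$$\mathcal F=\{\mu:\ \|\mu\|_{(s)}\le L,\ \|\mu-\mu_*\|\le r\}.$$

**Theorem 2** *Let $\|\cdot\|_\circ$ be either $\|\cdot\|_w$ or $\|\cdot\|_J$.*

(i) *(Uniform rate). Suppose that Condition 1 holds, $\mu_*$ satisfies Condition 2, and $r>0$ is small enough. With $\mathcal M=\mathcal F$, the model is identifiable at every point and, for large $n$,*
$$\sup_{\mu_0\in\mathcal F}E_0\|\hat\mu-\mu_0\|_\circ\le C\delta_n^s .$$

(ii) *(Minimax lower bound). Consider the broken-line model with $\log f$ a polynomial on $\Theta$. For every $r>0$ there is $c>0$ such that, for large $n$, every estimator $\tilde\mu$ satisfies*
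$$\sup_{\mu_0\in\mathcal F}E_0\|\tilde\mu-\mu_0\|_\circ\ge c\,\delta_n^s .$$

The assumption on $f$ includes uniform and truncated normal distributions on $\Theta$.

The last theorem concerns a fixed true curve. Its first two parts do not use Conditions 1 and 2.

**Theorem 3** *Let $\mathcal M$ be compact.*

(i) *(Failure of the parametric rate). If $\mathcal M$ is convex and $\mathcal I$ has infinite rank on the span of $\mathcal U$, then $\sqrt n\|\hat\mu-\mu_0\|_w\to\infty$ in probability.*

(ii) *(Indistinguishable alternatives). Suppose that $\mathcal M$ contains $\mu_0+u$ for all $u$ with $\|u\|_{(s)}$ small enough. Suppose also that $w$ has a density bounded away from zero and infinity on an interval $J$. For each $\eta>0$ there are $c>0$ and, for large $n$, curves $\mu_n,\bar\mu_n\in\mathcal M$ with*
$$\|\mu_n-\mu_0\|_w\ge cn^{-1/4},\qquad \|\bar\mu_n-\mu_0\|_J\ge c\{n(\log n)^{2m}\}^{-s/(4s+2)},$$
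*under each of which the law of the sample is within total variation distance $\eta$ of its law under $\mu_0$.*

(iii) *(Exact exponent). Consider the setting of Proposition 1(iii), with $\log f$ a polynomial on $\Theta$ and $\mathcal M$ as in (ii). For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \mathrm{pr}\big(\|\hat\mu-\mu_0\|_w>n^{-1/4-\epsilon}\big)\ge\tfrac12 .$$

Part (i) gives a counterexample to Theorem 1(ii) of Gervini & Gasser (2005). In the setting of Theorem 2(i), take $\mu_0=\mu_*$ and let $\mathcal M$ consist of the members of $\mathcal F$ that equal $\mu_*$ outside $J$. This class is compact, convex and identifiable on all of $T$. The span of $\mathcal U$ is infinite-dimensional, and $\mathcal I$ is positive definite on it by Lemma 3. Since $\|h\|_w\le m^{1/2}\|h\|$, the sequence $\sqrt n(\hat\mu-\mu_0)$ is not tight in the supremum norm.

By part (ii), any confidence set with coverage $1-\eta$ throughout $\mathcal M$ contains both $\mu_0$ and $\mu_n$ with probability at least $1-3\eta$ under $\mu_0$, and likewise for $\bar\mu_n$. Where both theorems apply, the diameters of $\mathcal R_n$ given by Theorem 1(ii) are therefore optimal up to logarithmic factors. Part (iii) shows that the exponent $1/4$ also describes the error of $\hat\mu$ itself.

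## 5 Discussion

The two rates have a common explanation. A rapid oscillation of amplitude $t$ added to the curve is almost invisible to first order, and acts like an extra error variance of order $t^2$. At an algebraic curve this variance can be detected once $t^2$ is larger than about $n^{-1/2}$, which gives the exponent $1/4$. The sign of the oscillation is much harder to detect, which gives the logarithmic minimax rate. These findings are consistent with the report of Gervini & Gasser (2005) that bands based on their Gaussian limit were too narrow.

The results have limitations. Conditions 1 and 2 are additional to compactness and identifiability. They exclude a single random shift, and we have not verified them for the cubic interpolation model with random knots used in the numerical work of Gervini & Gasser. As in their theorem, the variance and the warping distribution are known and there is no random amplitude component. We have not determined the correct logarithmic factor in Theorem 1(ii), and the constant defining $\mathcal R_n$ is conservative.

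## Appendix

### Auxiliary results

The constants $c,C>0$ may change from line to line and never depend on $n$ or $k$. All curves at which the likelihood is evaluated are bounded by a fixed $B\ge1$, and $\mathbb K=[-B,B]^m$. Write
$$\mathbb G_n=\sqrt n(E_n-E_0),\qquad H^2(\mu)=\int(q_\mu^{1/2}-q_0^{1/2})^2,\qquad M_\alpha(\mu)=E\,y_\mu^\alpha ,$$
where $\alpha$ is a multi-index.

We have $q_\mu=\varphi\Lambda_\mu$, with $\Lambda_\mu(x)=E\,G(x,y_\mu)$ and
$$G(x,y)=\exp(x^\top y-y^\top y/2)=\sum_\alpha y^\alpha He_\alpha(x)/\alpha! .$$
The Hermite polynomials $He_\alpha$ are orthogonal under $\varphi$, with squared norms $\alpha!$. Let $G_k$ be the sum over $|\alpha|\le k$. For $y\in\mathbb K$, $k\ge1$ and any partial derivative $\partial$ of order at most $m+1$,
$$\int\varphi\,|G-G_k|\,dx\le \frac{C^k}{\sqrt{k!}},\qquad |\partial(G-G_k)|\le C2^{-k}e^{C|x|}.\tag{2}$$
The first bound follows from $\int\varphi(G-G_k)^2=\sum_{i>k}|y|^{2i}/i!$. For the second, apply Cauchy's estimate to $z\mapsto G(x,zy)$ on $|z|=2$, for complex arguments within unit distance of $(x,y)$, and then apply it in $(x,y)$.

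For smooth $\phi$ on $\mathbb R^m$ let
$$\|\phi\|_*=\max_{\alpha\in\{0,1\}^m}\ \sup_x e^{-\gamma|x|}|\partial^\alpha\phi(x)|,$$
where $\gamma$ is a sufficiently large constant depending on $B$ and $m$.

**Lemma 1** *The following hold uniformly over curves bounded by $B$.*

(a) *We have $|\ell(\mu)-\ell(\mu_0)|\le C(1+|x|)$ and*
$$\|\mathsf D\ell(\mu)u\|_*\le C\|u\|_w,\quad\|\mathsf D^2\ell(\mu)(u,v)\|_*\le C\|u\|_w\|v\|_w,\quad\|\mathsf D^3\ell(\mu)(u,u,u)\|_*\le C\|u\|^3 .$$
*If $\mathsf DM_\alpha(\mu_0)u=0$ for all $|\alpha|\le k$, then $\|\dot\ell u\|_*\le C2^{-k}\|u\|$.*

(b) *There are variables $\xi_n=O_P(1)$ such that $|\mathbb G_n\phi|\le\xi_n\|\phi\|_*$ for all $\phi$ simultaneously.*

(c) *We have $|\int\phi(q_\mu-q_0)|\le C\|\phi\|_*H(\mu)$. For a polynomial $P$ of degree at most $k$,*
$$|EP(y_\mu)-EP(y_0)|\le(Ck)^kH(\mu)\sup_{\mathbb K}|P| .$$

*Proof.* (a) We have $e^{-C(1+|x|)}\le\Lambda_\mu\le e^{C|x|}$. Differentiate under the expectation. The $x$-derivatives of order at most $m$ of $\Lambda_\mu$ and of its first three differentials are bounded by $Ce^{C|x|}$ times $1$, $E|u(S)|$, $E|u(S)||v(S)|$ and $E|u(S)|^3$, respectively. The quotient rule gives the displayed bounds. If the moment differentials vanish, $G$ may be replaced by $G-G_k$ in $\mathsf D\Lambda_{\mu_0}u$, and (2) applies.

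(b) For nonempty $A\subset\{1,\dots,m\}$ and $z\in\mathbb R^A$, extended by zeros, put
$$\iota_z(x)=\prod_{j\in A}\big(1\{0<z_j\le x_j\}-1\{x_j<z_j\le0\}\big).$$
Integration in each coordinate gives $\phi(x)=\phi(0)+\sum_A\int\partial^A\phi(z)\iota_z(x)\,dz$. We may thus take $\xi_n=\sum_A\int e^{\gamma|z|}|\mathbb G_n\iota_z|\,dz$. Its mean is bounded, because $E_0|\mathbb G_n\iota_z|\le\mathrm{pr}(|x|\ge|z|)^{1/2}$ and $x$ has Gaussian tails.

(c) By the Cauchy–Schwarz inequality,
$$\Big|\int\phi(q_\mu-q_0)\Big|\le H(\mu)\Big\{2\int\phi^2(q_\mu+q_0)\Big\}^{1/2}.$$
This gives the first claim. For $P=\sum c_\alpha y^\alpha$ take $\phi=\tilde P=\sum c_\alpha He_\alpha$, which satisfies $\int\tilde Pq_\mu=EP(y_\mu)$. Expansion in products of Chebyshev polynomials gives $\sum|c_\alpha|\le C^k\sup_{\mathbb K}|P|$. The formula $He_\alpha(x)=E(x+\mathrm iZ)^\alpha$, with $Z$ standard normal, gives $\int He_\alpha^2q_\mu\le(Ck)^k$. ∎

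The next lemma is a version of the Hellinger bound of Ghosal & van der Vaart (2001) and Saha & Guntuboyina (2020). We include a short proof by bracketing, in the manner of Wong & Shen (1995).

**Lemma 2** *There is $C_0=C_0(B,m)$ such that, for $n\ge n_0(B,m)$, with probability at least $1-n^{-2}$,*
$$n\{L_n(\mu)-L_n(\mu_0)\}\le C_0\lambda_n-nH^2(\mu)\quad\text{for all }\|\mu\|\le B .$$
*On this event $\mu_0\in\mathcal R_n$, and $H^2(\mu)\le2C_0\lambda_n/n$ for all $\mu\in\mathcal R_n$.*

*Proof.* Let $k=\lceil5\log n\rceil$. Partition the curves into cells within which each $M_\alpha$, $|\alpha|\le k$, varies by at most $n^{-3}$. The number $K$ of cells can be taken to satisfy $\log K\le(k+1)^m\log(3B^kn^3)\le C\lambda_n$. By (2), two densities in a cell differ by at most
$$\Delta(x)=\varphi(x)\Big\{n^{-3}\sum_{|\alpha|\le k}|He_\alpha(x)|/\alpha!+C2^{-k}e^{C|x|}\Big\},$$
and $\int\Delta\le n^{-2}$ for large $n$. Add $\Delta$ to one density in the cell to obtain $U$. Every $\mu$ in the cell then satisfies $q_\mu\le U\le q_\mu+2\Delta$, so
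$$\int(Uq_0)^{1/2}\le1-H^2(\mu)/2+\sqrt2/n .$$
By Markov's inequality, with probability at least $1-n^{-2}$, all cells satisfy
$$\prod_i\{U(x_i)/q_0(x_i)\}^{1/2}\le Kn^2\Big\{\int(Uq_0)^{1/2}\Big\}^n .$$
Taking logarithms proves the inequality. The last assertions follow from it and from $L_n(\hat\mu)\ge L_n(\mu_0)$. ∎

Let $\Pi=\Pi(\theta)$ be the orthogonal projection onto the orthogonal complement of the range of $y_0'(\theta)$. The following is the linear form of the stability inequality. Its last step is the standard compactness argument known as Peetre's lemma.

**Lemma 3** *Suppose that Condition 1 holds and $\mu_*$ satisfies Condition 2. There are $C$ and $d$ such that, for all $\mu_0$ close enough to $\mu_*$ together with their first derivatives, and all $h\in L^2(w)$,*
$$\|h\|_w\le C\Big[\{E|\Pi h(S)|^2\}^{1/2}+\max_{|\alpha|\le d}|\mathsf DM_\alpha(\mu_0)h|\Big].\tag{3}$$
*Moreover, at $\mu_0=\mu_*$, $\mathcal I(h,h)>0$ whenever $\|h\|_w>0$.*

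*Proof.* The linear maps on the right of (3) vary continuously in operator norm with $\mu_0$ and its derivative. It is therefore enough to take $\mu_0=\mu_*$.

*Step 1: a left inverse.* There is a continuously differentiable $\rho:\mathbb R^m\to\mathbb R^p$ with $\rho\{y_0(\theta)\}=\theta$ on $\Theta$. Indeed, the inverse function theorem gives a local left inverse near each point of $y_0(\Theta)$. By injectivity and compactness, its domain can be shrunk so that it inverts $y_0$ at all points of $y_0(\Theta)$ in that domain. A partition of unity combines these maps. Differentiation gives $\rho'(y_0)y_0'=I_p$ on $\Theta$.

*Step 2: injectivity.* Suppose that $\mathsf DM_\alpha(\mu_0)h=0$ for all $\alpha$. Then
$$E\{\nabla P(y_0)^\top h(S)\}=0\tag{4}$$
for all polynomials $P$. By approximation, (4) holds for all $P$ continuously differentiable near $y_0(\Theta)$. Put $v=\rho'(y_0)h(S)$.

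First take for $P$ the coordinates of $\phi\{\rho(y)\}[y-y_0\{\rho(y)\}]$, with $\phi$ smooth. This gives $E[\phi(\theta)\{h(S)-y_0'v\}]=0$ for all $\phi$. Hence, almost surely,
$$h(S_j)=\mu_0'(S_j)\,\nabla S_j^\top v .$$
Next take $P(y)=\phi[S_j\{\rho(y)\}]$. This gives $E\{\phi'(S_j)\nabla S_j^\top v\}=0$ for all $\phi$, so $E(\nabla S_j^\top v\mid S_j)=0$. Conditioning the last display on $S_j$ yields $h(S_j)=0$. Thus $\|h\|_w=0$.

Since $\mathsf DM_\alpha(\mu_0)h=E_0(He_\alpha\,\dot\ell h)$, this also proves the assertion about $\mathcal I$.

*Step 3: coercivity.* If a vector $z$ is supported in one block and $\Pi z=0$, then $z=0$ by Condition 2. By compactness,
$$|\Pi z|\ge c|z|\quad\text{for all }\theta\in\Theta\text{ and all }z\text{ supported in one block}.\tag{5}$$
Consequently
$$E|\Pi h(S)|^2\ge c^2\|h\|_w^2+\sum E\{\Pi_{jl}\,h(S_j)h(S_l)\},\tag{6}$$
where the sum is over pairs in different blocks. Each term of the sum is a quadratic form whose kernel is the density in Condition 1 multiplied by $E(\Pi_{jl}\mid S_j,S_l)$. As $|\Pi_{jl}|\le1$, this kernel defines a Hilbert–Schmidt operator on $L^2(w)$.

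If (3) failed for all $C$ and $d$, there would be $h_i$ with $\|h_i\|_w=1$, $E|\Pi h_i(S)|^2\to0$ and $\mathsf DM_\alpha(\mu_0)h_i\to0$ for every $\alpha$. A subsequence converges weakly, and its limit is zero by Step 2. The sum in (6) then tends to zero along this subsequence, which is a contradiction. ∎

We now test the mixing distribution against squares of polynomials that nearly vanish on the true support. For finite mixtures this device is used by Lindsay (1989) and Wu & Yang (2020).

We need two facts from approximation theory. By Jackson's theorem (Timan, 1963, §5.3), a $\mathcal C^s$ function $F$ on $\mathbb K$ is uniformly within $Ck^{-s}\|F\|_{(s)}$ of a polynomial of degree at most $k$. Also, on a cube $Q$ of side $\beta$,
$$\sup_Q|F|\le C\Big\{\Big(|Q|^{-1}\int_Q|F|^2\Big)^{1/2}+\beta^s\|F\|_{(s)}\Big\}.\tag{7}$$
This follows by subtracting a Taylor polynomial and using the equivalence of norms on polynomials of fixed degree.

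**Lemma 4** *Assume Condition 1 and write $h=\mu-\mu_0$.*

(a) *Let $\mu_*$ satisfy Condition 2, with $\|\mu_*\|_{(s)}\le L$. There are $r_0>0$ and $C$ such that, if $\|\mu_0\|_{(s)}\le L$, $\|\mu_0-\mu_*\|\le r_0$ and $\|h\|_{T_0}\le2r_0$, then*
$$\|h\|_w\le C\{k^{-s}+(Ck)^{Ck}H(\mu)^{1/2}\}\qquad(k\ge1).\tag{8}$$
*If also $\|\mu\|_{(s)}\le L$, then $\|h\|_J$ obeys the same bound for each compact interval $J$ of regular points, with $C$ depending on $J$. On such an interval, $w$ dominates a positive multiple of Lebesgue measure.*

(b) *If $\mu_0$ satisfies Condition 2 and is algebraic, then $\|h\|_w\le CH(\mu)^{1/2}$ whenever $\|h\|_{T_0}$ is small enough.*

*Proof.* *Step 1: a defining map in case (a).* By interpolation, $\mu_0'$ is uniformly close to $\mu_*'$ when $r_0$ is small. Approximate the left inverse of $y_{\mu_*}$, together with its derivative, by a polynomial map $\rho_*$. Put $\Phi=\rho_*\circ y_0$ and $\Phi_*=\rho_*\circ y_{\mu_*}$. For a suitable $\eta>0$ and small $r_0$, we have $|\Phi'-I_p|\le1/2$ and $|\Phi-\Phi_*|<\eta/2$ on the $4\eta$-neighbourhood of $\Theta$.

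That neighbourhood is convex, so $\Phi$ is injective on it. By the contraction principle, $\Phi^{-1}$ is defined on the $2\eta$-neighbourhood of $\Phi(\Theta)$, and it is bounded in $\mathcal C^s$ uniformly in $\mu_0$. We also have $|y_0(\theta)-y_0(\bar\theta)|\ge c|\theta-\bar\theta|$ on $\Theta$.

Choose a smooth $\chi$ that equals one within distance $\eta/2$ of $\Phi_*(\Theta)$ and vanishes beyond distance $\eta$. Define
$$R(y)=\chi\{\rho_*(y)\}\,\{y-y_0\circ\Phi^{-1}\circ\rho_*(y)\}.$$
This map is uniformly bounded in $\mathcal C^s(\mathbb K)$ and vanishes on $y_0(\Theta)$. Since $R'(y_0)z-z$ lies in the range of $y_0'$, we have $|R'(y_0)z|\ge|\Pi z|$.

In case (b), let $R$ be the polynomial defining map. Then $|R'(y_0)z|\ge c|\Pi z|$ by compactness.

*Step 2: the weighted norm.* In both cases Taylor expansion gives
$$|R(y_\mu)|\ge c|\Pi h(S)|-\omega|h(S)|,\tag{9}$$
where $\omega\to0$ as $\|h\|_{T_0}\to0$, uniformly in $\mu_0$ in case (a). For $|\alpha|\le d$, Taylor expansion and Lemma 1(c) give
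$$|\mathsf DM_\alpha(\mu_0)h|\le C\{H(\mu)+\|h\|_w^2\}.$$
Insert these bounds in (3) and absorb the small multiples of $\|h\|_w$. We obtain
$$\|h\|_w\le C[\{E|R(y_\mu)|^2\}^{1/2}+H(\mu)].$$

In case (b), Lemma 1(c) with $P=|R|^2$ gives $E|R(y_\mu)|^2\le CH(\mu)$, which proves the claim since $H\le\sqrt2$. In case (a), take a polynomial map $R_k$ of degree at most $k$ with $\sup_{\mathbb K}|R-R_k|\le Ck^{-s}$. Then $|R_k(y_0)|\le Ck^{-s}$, and Lemma 1(c) gives
$$E|R_k(y_\mu)|^2\le Ck^{-2s}+(Ck)^{2k}H(\mu).$$
This proves (8).

*Step 3: a uniform bound for $R(y_\mu)$.* Suppose that $\|\mu\|_{(s)}\le L$, and denote the right side of (8) by $\Delta$, enlarging $C$ as needed. Fix $\bar\theta\in\Theta$ and put
$$W(y)=\left[\frac{\sin\{(2k+1)\arcsin u\}}{(2k+1)u}\right]^{2p},\qquad u=\frac{|y-y_\mu(\bar\theta)|}{\operatorname{diam}\mathbb K}.$$
This is a polynomial in $y$ of degree $4pk$. On $\mathbb K$ it satisfies $0\le W\le\min\{1,(ku)^{-2p}\}$, and $W\ge c$ for $u\le c/k$.

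By Step 1, $y_0$ falls in any ball of radius $t$ with probability at most $Ct^p$. Summing over dyadic shells gives $EW(y_0)\le Ck^{-p}$. On the other hand, $y_\mu$ is Lipschitz, so $W(y_\mu)\ge c$ on a cube $Q\subset\Theta$ of side $c/k$ containing $\bar\theta$. Lemma 1(c) with $P=W|R_k|^2$ now yields
$$c\int_Q|R_k(y_\mu)|^2\,d\theta\le Ck^{-p-2s}+(Ck)^{Ck}H(\mu).$$
Applying (7) to $F=R\circ y_\mu$, we conclude that $\sup_\Theta|R(y_\mu)|\le C\Delta$.

*Step 4: the supremum norm.* Inequality (5) holds uniformly for $\mu_0$ near $\mu_*$. Combining it with (9) and Step 3, we find that, for $j$ in a block $A$ and all $\theta\in\Theta$,
$$|h(S_j)|\le C\Big\{\Delta+\sum_{l\notin A}|h(S_l)|\Big\}.\tag{10}$$

Let $j$ and $\bar\theta$ be as in the definition of a regular point. Complete $S_j$ to smooth coordinates $(S_j,z)$ near $\bar\theta$. For $t$ near $S_j(\bar\theta)$, give the fibre $\{S_j=t\}$ the probability measure under which $z$ is uniform on a small fixed cube.

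For $l\notin A$, some $z$-derivative of $S_l$ is bounded away from zero there. Under the fibre measure, $S_l$ therefore has a uniformly bounded density supported near $S_l(\bar\theta)$. Near that point $w$ dominates a positive multiple of Lebesgue measure, because $\bar\theta$ is interior, $f\ge c$ and $\nabla S_l(\bar\theta)\ne0$. The same domination holds near $S_j(\bar\theta)$.

Averaging (10) over the fibre gives $|h(t)|\le C(\Delta+\|h\|_w)\le C\Delta$. Finitely many such neighbourhoods cover $J$. ∎

### Proofs of the main results

*Proof of Proposition 1.* (i) Each $S_j$ is affine, with positive coefficients, in the coordinates of $\theta$ attached to the ends of its segment. Let $j$ and $l$ lie in different segments. Since $p\ge2$, one of the two variables, say $S_j$, depends on a coordinate on which the other does not. Their gradients are thus linearly independent, so every interior point of the range of any $S_j$ is regular.

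Conditioning on all the other coordinates shows that $S_j$ has a conditional density $k(t\mid u)\le C$ given $S_l=u$. Let $w_j$ and $w_l$ be the marginal densities. Then
$$\iint\Big\{\frac{k(t\mid u)}{w_j(t)}\Big\}^2w_j(t)w_l(u)\,dt\,du\le C\int_{\{w_j>0\}}\frac{\int k(t\mid u)w_l(u)\,du}{w_j(t)}\,dt\le C(b-a).$$
As $w$ dominates both marginals, the joint density is also square integrable relative to $w\otimes w$. The remaining requirements of Condition 1 are immediate.

(ii) Suppose that Condition 2 fails along a sequence of grids with mesh tending to zero, and pass to convergent subsequences.

If injectivity fails at pairs with distinct limits $\theta$ and $\bar\theta$, then $\mu_0\circ g(\cdot,\theta)=\mu_0\circ g(\cdot,\bar\theta)$. Put $V(t)=\int_a^t|\mu_0'|$. Taking total variations over $[a,t]$ gives $V\circ g(\cdot,\theta)=V\circ g(\cdot,\bar\theta)$. Since $V$ is strictly increasing, $\theta=\bar\theta$, a contradiction.

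Otherwise, either the pairs have a common limit or the rank condition fails. Taking limits of difference quotients or of null vectors, we obtain $\theta$ and a unit vector $v$ such that
$$\mu_0'\{g(t,\theta)\}\,\nabla_\theta g(t,\theta)^\top v=0$$
on all segments except possibly one. The first factor is nonzero on a dense set, so the second vanishes on these segments. Its value at $\kappa_i$ is $v_i$, and each knot belongs to two segments. Hence $v=0$, again a contradiction.

(iii) Write $\mu_0(t)=\sum c_i(t-t_*)^i$, where $t_*$ is the mean of the zeros. Then $c_{d-1}=0$ and $c_1c_d\ne0$. On a given segment $g(t,\theta)=t_*+\beta(t-z)$ for some $\beta>0$ and $z$, so
$$Q(t)=\mu_0\{g(t,\theta)\}=\sum c_i\beta^i(t-z)^i=\sum Q_it^i .$$
By interpolation, the $Q_i$ are linear functions of $d+1$ coordinates of $y_0(\theta)$ from that block. Furthermore,
$$Q_d=c_d\beta^d\ne0,\qquad z=-Q_{d-1}/(dQ_d),\qquad\beta=Q'(z)/c_1 .$$
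The values of $g$ at both ends of the segment are therefore rational functions of the block, with denominators that do not vanish on $y_0(\Theta)$.

Each knot belongs to two segments, so $y_0$ has a rational left inverse $\rho$ that omits any prescribed block. This gives Condition 2. The map $y-y_0\{\rho(y)\}$ vanishes on $y_0(\Theta)$, and its Jacobian there, $I_m-y_0'\rho'$, has kernel equal to the range of $y_0'$. Clearing denominators produces a polynomial defining map. ∎

*Proof of Theorem 1.* By Lemma 2 and the Borel–Cantelli lemma, almost surely $H^2\le2C_0\lambda_n/n$ on $\mathcal R_n$ for all large $n$. For each $r>0$, compactness and identifiability show that $H$ is bounded away from zero on $\{\mu\in\mathcal M:\|\mu-\mu_0\|_{T_0}\ge r\}$. Lemma 4, with $\mu_*=\mu_0$, therefore applies eventually to all of $\mathcal R_n$.

(i) Take $k=\lfloor c/\delta_n\rfloor$, with $c$ so small that $(Ck)^{Ck}\le n^{1/8}$ for large $n$. The second term of (8) is then negligible compared with the first.

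(ii) The first bound is Lemma 4(b). For the second, (7) gives $\|h\|_J\le C(\beta^{-1/2}\|h\|_w+\beta^s)$ for small $\beta$. Take $\beta=(\lambda_n/n)^{1/(4s+2)}$.

(iii) Put $h=\hat\mu-\mu_0$ and $\Psi v=E_n\mathsf D\ell(\hat\mu)v$. Since $\int\{\mathsf D\ell(\hat\mu)v\}q_{\hat\mu}=0$,
$$\Psi v=n^{-1/2}\mathbb G_n\mathsf D\ell(\hat\mu)v-\int\{\mathsf D\ell(\hat\mu)v\}(q_{\hat\mu}-q_0).\tag{11}$$
By (i) or (ii), $\lambda_n^{1/2}\|h\|_w\to0$. Hence
$$r_n=\|h\|_w\{n^{-1/2}\xi_n+H(\hat\mu)\}=o_P(n^{-1/2}).$$
Lemma 1 and (11) give $|\Psi h|\le Cr_n$.

For $u\in\mathcal U$, the segments from $\hat\mu$ to $\mu_0\pm u$ lie in $\mathcal M$, so $\Psi(\pm u-h)\le0$. It follows that $\sup_{\mathcal U}|\Psi u|\le Cr_n$. This approximate score equation holds even when the constraint is active.

By Lemma 1(a), $\|\mathsf D\ell(\hat\mu)u-\dot\ell u\|_*\le C\|h\|_w$ on $\mathcal U$. Replacing $\mathsf D\ell(\hat\mu)u$ by $\dot\ell u$ in (11) therefore costs at most $Cr_n$, and
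$$\sup_{u\in\mathcal U}\big|\sqrt n\,\Gamma(\hat\mu)u-\mathbb G_n\dot\ell u\big|=o_P(1).$$
The finite-dimensional distributions of $\mathbb G_n\dot\ell u$ converge by the central limit theorem. Tightness follows from the compactness of $\mathcal U$ and the bound $|\mathbb G_n\dot\ell(u-v)|\le C\xi_n\|u-v\|$. ∎

The lower bounds for the broken-line model need some preparation. The values of the $S_j$ at the vertices of $\Theta$ cut $T_0$ into finitely many intervals, which we call *pieces*. Each $S_j$ is affine in one or two coordinates of $\theta$. Integrating over its fibres shows that, for any polynomial $P$ and bounded $F$,
$$\int_\Theta F(S_j)P(\theta)\,d\theta=\int_{T_0}F(t)P_j(t)\,dt,\tag{12}$$
where $P_j$ is a polynomial of degree at most $\deg P+1$ on each piece. The case $P=1$ shows that the density of $w$ is bounded, and is at least a constant times the distance to the ends of the piece.

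When $\log f$ is a polynomial, truncating the exponential series gives polynomials $f_k$ with
$$\deg f_k\le Ck,\qquad\sup_\Theta|f-f_k|\le C^k/k! .\tag{13}$$

Choose a closed interval $I$ interior to one piece, so short that no two $S_j$ can lie in it simultaneously. Identify it affinely with $[-1,1]$, put $\nu=\lceil s\rceil+1$, and define
$$u_N(z)=(1-z^2)^\nu\sin(N\arccos z)$$
on $I$, with $u_N=0$ elsewhere. For large $N$,
$$\|u_N\|\le1,\qquad\|u_N\|_w\ge c,\qquad\|u_N\|_{(s)}\le CN^s,\tag{14}$$
$$\int_I z^iu_N(z)^l\,dz=0\quad\text{if $l$ is odd and }i+2\nu l+1<N.\tag{15}$$

To verify these, set $z=\cos\vartheta$. The lower bound in (14) follows from the Riemann–Lebesgue lemma. For $i<\nu$, the $i$th derivative of $u_N$ is bounded by $CN^i\sin^{2\nu-2i}\vartheta$, and interpolation gives the Hölder bound. The integral in (15) equals
$$\int_0^\pi\cos^i\vartheta\,\sin^{2\nu l+1}\vartheta\,\sin^l(N\vartheta)\,d\vartheta .$$
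The first two factors form a sine polynomial of degree less than $N$. The last is a sine polynomial with frequencies at least $N$, so the integral vanishes.

This orthogonality is classical in $L^1$ approximation. The idea of comparing oscillations of opposite sign, used next, appears in Genovese et al. (2012).

*Proof of Theorem 2.* (i) For $r\le r_0$, Lemma 4(a) applies to every pair in $\mathcal F$. If $H(\mu)=0$, letting $k\to\infty$ in (8) proves identifiability. The risk bound follows from Lemma 2 and the choice of $k$ in the proof of Theorem 1(i). The exceptional event contributes $O(n^{-2})$.

(ii) There is a polynomial $\bar\mu$ with $\|\bar\mu\|_{(s)}<L$ and $\|\bar\mu-\mu_*\|<r$. To obtain it, stretch the domain of $\mu_*$ slightly and mollify, neither of which increases the Hölder norm, and then approximate the result together with $\lceil s\rceil$ derivatives.

Take $I\subset J$, $k=\lceil3/\delta_n\rceil$ and $N=C_1k$, with $C_1$ a large integer. By (14), the curves $\mu_\pm=\bar\mu\pm cN^{-s}u_N$ belong to $\mathcal F$ for small $c$. Their distance in either norm is at least a constant times $\delta_n^s$.

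At most one $u_N(S_j)$ is nonzero. For $|\alpha|\le k$, the difference $y_{\mu_+}^\alpha-y_{\mu_-}^\alpha$ is therefore a sum of terms $P(\theta)u_N(S_j)^l$, with $l\le k$ odd and $\deg P\le k\deg\bar\mu$. If $C_1$ is large enough, (12), (13) and (15) imply
$$\int_\Theta(y_{\mu_+}^\alpha-y_{\mu_-}^\alpha)f_k\,d\theta=0\qquad(|\alpha|\le k).$$
Thus the two densities coincide after $f$ is replaced by $f_k$ and $G$ by $G_k$. By (2) and (13),
$$\int|q_{\mu_+}-q_{\mu_-}|\le C^k/\sqrt{k!}=n^{-3/2+o(1)}.$$
The total variation distance between the two laws of the sample tends to zero. By the triangle inequality, the sum of the two risks of any estimator is at least $\{1-o(1)\}\|\mu_+-\mu_-\|_\circ$. ∎

*Proof of Theorem 3.* (i) We first show that the likelihood ratio diverges, using many orthogonal scores in the spirit of Hartigan (1985). For any $d$, choose $\mathcal I$-orthonormal $v_1,\dots,v_d$ in the span of $\mathcal U$. The set $\mathcal U$ is convex and symmetric, so $\mu_z=\mu_0+n^{-1/2}\sum z_iv_i$ belongs to $\mathcal M$ for bounded $z$ and large $n$. By Lemma 1(a), uniformly over bounded $z$,
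$$n\{L_n(\mu_z)-L_n(\mu_0)\}=z^\top Z_n-|z|^2/2+o_P(1),$$
where $Z_n$ converges in distribution to $N(0,I_d)$. Hence, for every $t$ and $d$,
$$\liminf\mathrm{pr}[n\{L_n(\hat\mu)-L_n(\mu_0)\}>t]\ge\mathrm{pr}(\chi_d^2>2t).$$
Letting $d\to\infty$ proves divergence in probability.

On the other hand, Kullback–Leibler divergence is nonnegative, so Lemma 1 gives
$$n\{L_n(\hat\mu)-L_n(\mu_0)\}\le\sqrt n\,\mathbb G_n\{\ell(\hat\mu)-\ell(\mu_0)\}\le C\xi_n\sqrt n\|\hat\mu-\mu_0\|_w .$$
Since $\xi_n=O_P(1)$, the claim follows.

(ii) Let $k=\lceil5\log n\rceil$ and $K=(k+1)^m+1$. Divide a subinterval of $J$ of length $\beta$ into $K$ equal parts, and place a rescaled copy of a fixed smooth bump on each. Their span contains a nonzero $u$ with $\mathsf DM_\alpha(\mu_0)u=0$ for all $|\alpha|\le k$. It satisfies
$$\|u\|_{(s)}\le C(K/\beta)^s\|u\|,\qquad c(\beta/K)\|u\|^2\le\|u\|_w^2\le C\beta\|u\|^2 .$$
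If $\mu_0+u\in\mathcal M$, Lemma 1(a) shows that $\psi=\ell(\mu_0+u)-\ell(\mu_0)$ has $\|\psi\|_*\le C(n^{-3}+\|u\|_w^2)$. The Kullback–Leibler divergence is
$$E_0(e^\psi-1-\psi)\le E_0(\psi^2e^{|\psi|})\le C\|\psi\|_*^2 .$$
By Pinsker's inequality, it suffices to have $\|u\|_w^2\le c_1n^{-1/2}$ for a small $c_1=c_1(\eta)$.

For $\mu_n$, take $\beta=|J|$ and scale $u$ to give equality; then $\|u\|_{(s)}\to0$. For $\bar\mu_n$, take $\beta=K(K^2n)^{-1/(4s+2)}$ and $\|u\|=c(\beta/K)^s$ with $c$ small. Then $\|u\|_{(s)}\le Cc$ and $\|u\|_w^2\le Cc^2n^{-1/2}$.

(iii) We may assume that $\epsilon<1/4$. We show that, if $\hat\mu$ is too close to $\mu_0$ and a certain score is positive, another curve has larger likelihood.

*Step 1: smooth replacements.* Let $k=\lceil5\log n\rceil$ and $N=C_1k$. Choose the integer $C_1$ so that $N$ exceeds the degree in $\theta$ of $f_k(\theta)\nabla_yG_k\{x,y_0(\theta)\}$. Call a bounded function *null* if it is orthogonal, on each piece, to all polynomials of degree at most $N$. By (12), $\mathsf D\Lambda_{\mu_0}v$ vanishes for null $v$ once $f$ and $G$ are replaced by $f_k$ and $G_k$. Thus (2) and (13) give
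$$\|\dot\ell v\|_*\le Cn^{-3}\|v\|\quad\text{for null }v.\tag{16}$$

Identify each piece with $[-1,1]$. Let $\mathcal V$ consist of the functions that vanish outside $T_0$ and, on each piece, equal $(1-z^2)^\nu$ times a polynomial of degree at most $N$. Give $\mathcal V$ the Lebesgue $L^2$ norm $\|\cdot\|_2$.

For fixed $\kappa\ge0$, the $i$th orthonormal polynomial for the weight $(1-z^2)^\kappa$ is bounded on $[-1,1]$ by $C(1+i)^{\kappa+1/2}$ (Szegő, 1975, §§4.3 and 7.32). The case $\kappa=2\nu$ and Markov's inequality for derivatives of polynomials give $\|v\|_{(s)}\le N^C\|v\|_2$ on $\mathcal V$.

Let $P_i$ be the orthonormal polynomials for $\kappa=\nu$. For bounded $h$, define on each piece
$$\tilde h=(1-z^2)^\nu\sum_{i\le N}P_i\int hP_i\,dz .$$
Then $\tilde h\in\mathcal V$, the difference $h-\tilde h$ is null, and
$$\|\tilde h\|_2\le N^C\int_{T_0}|h|\le N^C\{(\log n)^{1/2}\|h\|_w+\|h\|/n\}.\tag{17}$$
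For the last inequality, remove intervals of length $1/n$ at the ends of the pieces. On the remainder, use the Cauchy–Schwarz inequality and the lower bound for the density of $w$.

*Step 2: a second-order score.* The function $u=u_{N+2\nu+2}$ is null by (15). Put $V=\mathsf D^2\ell(\mu_0)(u,u)$, so that $\|V\|_*\le C$. Take the singular value decomposition of $\dot\ell:\mathcal V\to L^2(q_0)$. Project $V$ on the left singular vectors with singular value at least $n^{-1/4+\epsilon/2}$, and write the projection as $\dot\ell v$, with $v\in\mathcal V$ of least norm. The nonrandom function $\zeta=V-\dot\ell v$ satisfies
$$E_0\zeta^2\le C,\qquad\|v\|_2\le Cn^{1/4-\epsilon/2},\qquad|E_0(\zeta\,\dot\ell h)|\le Cn^{-1/4+\epsilon/2}\|h\|_2\quad(h\in\mathcal V).\tag{18}$$

Let $R$ be a polynomial defining map and $P=|R|^2$. Differentiate the identity $\int\tilde Pq_\mu=EP(y_\mu)$ once and twice at $\mu_0$. Since $\nabla P(y_0)=0$, we obtain
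$$E_0(\tilde P\,\dot\ell v)=0,\qquad E_0[\tilde P\{V+(\dot\ell u)^2\}]=2E|R'(y_0)u(S)|^2\ge c .$$
The inequality follows from (5) and (14), because $u(S)$ has at most one nonzero coordinate. By (16), $E_0(\tilde P\zeta)\ge c$ for large $n$, and hence $E_0\zeta^2\ge c$.

Also $E_0\zeta=-E_0(\dot\ell u)^2\to0$ and $|\zeta(x)|\le Cn^{1/4}e^{\gamma|x|}$. Lindeberg's condition therefore holds, and $\mathbb G_n\zeta/(E_0\zeta^2)^{1/2}$ converges in distribution to $N(0,1)$.

*Step 3: a competitor.* Put $h=\hat\mu-\mu_0$. Let $\mathcal E_n$ be the intersection of the event of Lemma 2 with $\{\|h\|_w\le n^{-1/4-\epsilon}\}$. Fix $\tau>0$ and define
$$\mu^\dagger=\mu_0+(2\tau)^{1/2}n^{-1/4}u+\tilde h-\tau n^{-1/2}v .$$
On $\mathcal E_n$, the last two terms have $\mathcal C^s$ norm $O(N^Cn^{-1/4-\epsilon/2})$, by (17) and (18). With (14), this shows that $\mu^\dagger\in\mathcal M$ for large $n$.

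Write $\psi=\ell(\hat\mu)-\ell(\mu_0)$ and $\psi^\dagger=\ell(\mu^\dagger)-\ell(\mu_0)$. Expand the first to order one and the second to order two. By Lemma 1(a) and (16),
$$\psi=\dot\ell\tilde h+O(n^{-1/2-2\epsilon}),\qquad\psi^\dagger-\psi=\tau n^{-1/2}\zeta+O(n^{-1/2-\epsilon/3}),\tag{19}$$
with remainders measured in $\|\cdot\|_*$.

Both $\psi$ and $\psi^\dagger$ have $\|\cdot\|_*$ norm $O(n^{-1/4})$. They are thus $O(n^{-1/5})$ on $\{|x|\le(\log n)^{2/3}\}$, and they are bounded by $C(1+|x|)$ everywhere. Splitting the integrals at this radius gives
$$-E_0\psi=E_0(e^\psi-1-\psi)=\tfrac12\{1+O(n^{-1/5})\}E_0\psi^2+O(n^{-2}),$$
and the same holds for $\psi^\dagger$. Similarly, $H^2(\hat\mu)=E_0(e^{\psi/2}-1)^2=\tfrac14\{1+o(1)\}E_0\psi^2+O(n^{-2})$. Lemma 2 therefore gives $nE_0\psi^2\le C\lambda_n$.

Combining these expansions with (19) and Lemma 1(b), we find that on $\mathcal E_n$
$$0\ge n\{L_n(\mu^\dagger)-L_n(\hat\mu)\}=\tau\mathbb G_n\zeta-\tau\sqrt n\,E_0(\zeta\,\dot\ell\tilde h)-\tfrac12\tau^2E_0\zeta^2+o_P(1).$$
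The second term on the right is $O(N^Cn^{-\epsilon/2})$, by (17) and (18). Hence
$$\limsup\mathrm{pr}(\mathcal E_n)\le\mathrm{pr}\{N(0,1)\le C\tau\},$$
with $C$ independent of $\tau$. Letting $\tau\to0$ completes the proof. ∎
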